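\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\He}{\mathrm{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Multi-target detection at the radiation damage limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
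We study how much specimen is needed to recover signals that occur at unknown locations, when the noise is caused by radiation damage and is too strong for the occurrences to be detected. With a micrograph of noise level $\sigma$, the answer is of order $\sigma^{2q}$ pixels, where $q$ is the lowest order of autocorrelation that identifies the signals. We determine the answer when the measurement itself may be chosen.

Our model is a weak phase object in white Gaussian solvent of known level $\tau\geq1$, in which each pixel is destroyed by a fixed number of inelastic events. We allow every quantum experiment with ideal optics, using any number of electrons, entangled or adaptively chosen. For compact families of signals of fixed size at Poisson locations, the sample complexity as $\sigma\to\infty$ is
\[
\tau^{2\lfloor q/2\rfloor}\,(\sigma^2+\tau^2)^{\lceil q/2\rceil}.
\]
The same law holds, with $q=3$, for a single one-dimensional signal with nonzero end entries and well-separated occurrences. At a fixed solvent level, the familiar $\sigma^6$ thus becomes $\sigma^4$, and no experiment in the model does better. The limit is attained by counting coincidences in the dark field, without entanglement and without locating any occurrence. The lower bound rests on an exact simulation of all damage-limited experiments from a single product state.
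\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{multi-target detection} problem of Bendory, Boumal, Leeb, Levin and Singer~\cite{mtd}, copies of one or more unknown signals are scattered over a large field of view, and one wishes to estimate the signals without knowing where the copies are. Let $\Lambda\subset\Z^d$ be a cube of $N$ pixels and let $v\in\R^\Lambda$ be the sum of all signal occurrences. The data are usually taken to be a \emph{micrograph}: the field $v$ plus white Gaussian noise. When the noise level $\sigma$ is high, the occurrences cannot be located, but the autocorrelations of $v$ can still be estimated. If autocorrelations up to order $q$ are needed to identify the signals, this requires $N\gg\sigma^{2q}$. Already for a single one-dimensional signal, $q=3$.

In cryo-electron microscopy (cryo-EM), the application behind the model, most of the noise is there because the electrons destroy the specimen. A micrograph is only one way to spend the damage that the specimen can tolerate. We therefore ask how large the specimen must be for the \emph{best} way.

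To answer, we separate two sources of noise. The solvent contributes noise of level $\tau$, which is part of the specimen. Radiation damage limits the precision with which a pixel can be measured to $\sigma$. We show that, in the models described below, the sample complexity over all experiments is
\begin{equation}\label{eq:Nq}
N_q=\tau^{2\lfloor q/2\rfloor}\rho^{2\lceil q/2\rceil},\qquad\text{where}\quad \rho^2=\sigma^2+\tau^2 .
\end{equation}
A micrograph needs $\rho^{2q}$ pixels, which is more by a factor of $(1+\sigma^2/\tau^2)^{\lfloor q/2\rfloor}$. For fixed $\tau$ and large $\sigma$, the comparison is as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $q=1$ & $q=2$ & $q=3$ & $q=4$\\ \hline
micrograph & $\sigma^2$ & $\sigma^4$ & $\sigma^6$ & $\sigma^8$\\
best experiment & $\sigma^2$ & $\sigma^2$ & $\sigma^4$ & $\sigma^4$
\end{tabular}
\end{center}

The upper bound comes from a non-adaptive experiment with independent electrons (Section~\ref{sec:darkfield}). The lower bound covers entangled, adaptive and interaction-free strategies, with no limit on the number of electrons (Section~\ref{sec:theory}). We also show that none of these strategies can reliably detect an individual occurrence. Hence the gap between detection and estimation found in~\cite{mtd} persists when both tasks are given the best possible instrument.

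\subsection*{Models for target distribution}

Signals are supported on the window $W=\{0,\ldots,L-1\}^d$ and are padded with zeros outside it. Their entries are bounded in absolute value by a constant $B$. The side of $\Lambda$ is at least $L$. We use the two location models of~\cite{mtd}.

\paragraph{The well-separated model.}
Here $d=1$ and $v=s\ast x$ for one signal $x\in\R^L$ and an unknown binary sequence $s$. The ones of $s$ lie in $\{0,\ldots,N-2L+1\}$ and are at least $2L-1$ apart. If there are $|s|$ of them, the density is $\gamma=|s|L/N$.

\paragraph{The Poisson model.}
Here $d$ is arbitrary, and the unknown is a measure $\nu$ on $[-B,B]^W$ of total mass at most $B$. The pairs $(j,x)$ of location and signal form a Poisson process on $\Z^d\times\R^W$, with intensity $\nu$ at each location. The field $v$ is the sum of the translates $x[\,\cdot-j]$, restricted to $\Lambda$. Occurrences may overlap, and may be cut by the boundary of $\Lambda$. In the notation of~\cite{mtd}, $\nu$ is $\gamma/L^d$ times the distribution of the signal, which may be a single point, a finite mixture or a continuous distribution.

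\subsection*{Model for the measurement}

The specimen is
\[
u=v+\tau\xi,\qquad \xi\sim\mathcal N(0,I_N),
\]
with $\xi$ independent of $v$. The solvent $\tau\xi$ is frozen, so it is the same for all electrons. An electron that crosses pixel $j$ survives with probability $\eta$ and acquires the phase $\ep u[j]$. Otherwise it scatters inelastically and damages the pixel.

Formally, the apparatus consists of an arbitrary quantum workspace and an electron register. The register has orthonormal basis $\ket j$, $j\in\Lambda$, together with a reference path $\ket\varnothing$ that avoids the specimen. Writing $\iota=\sqrt{-1}$, a \emph{pass} is the measurement with Kraus operators
\begin{equation}\label{eq:pass}
M_\varnothing=\ket\varnothing\bra\varnothing+\sqrt\eta\sum_{j\in\Lambda}e^{\iota\ep u[j]}\ket j\bra j,
\qquad M_j=\sqrt{1-\eta}\,\ket\varnothing\bra j\quad(j\in\Lambda).
\end{equation}
That is, from a unit vector $\phi$ the outcome $o\in\{\varnothing\}\cup\Lambda$ occurs with probability $\|M_o\phi\|^2$, and the new state is proportional to $M_o\phi$. Outcome $j$ is an inelastic event at pixel $j$. After $D$ such events the pixel is destroyed, and $u[j]$ is replaced by zero in all later passes.

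An \emph{experiment} is any finite sequence of passes, interleaved with arbitrary quantum operations and measurements that do not involve $u$. These may depend on all earlier outcomes, including those of the passes. The number of passes is unrestricted. Entangled states of many electrons are included, since the electrons can be kept in the workspace and sent one at a time.

We assume that $\ep,\eta,D,\tau$ are known and satisfy
\begin{equation}\label{eq:range}
\tfrac12\le\eta<1,\qquad D\ge1,\qquad \tau\ge1,\qquad 0<\ep\tau\le1 .
\end{equation}
The last condition says that the solvent is a weak phase object. Any fixed positive solvent level can be brought to $\tau\geq1$ by changing the unit of $u$, which changes $B$. The noise level is
\begin{equation}\label{eq:sigma}
\sigma=\frac{1-\eta}{2\ep\sqrt{\eta D}} ,
\end{equation}
a definition explained in the next section. Our benchmark is the micrograph
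\begin{equation}\label{eq:micrograph}
y=u+\sigma\xi',\qquad \xi'\sim\mathcal N(0,I_N)\ \text{independent of }u,
\end{equation}
which is the model of~\cite{mtd} with noise variance $\rho^2$.

We say that a problem has \emph{sample complexity} $N_*$ if the following holds along every sequence of parameters that obeys~\eqref{eq:range} and has $\sigma,N\to\infty$. If $N/N_*\to\infty$, some estimator converges to the truth in probability, uniformly over the unknowns. If $N/N_*\to0$, none does. Throughout, $C$ and $c$ are positive constants that may depend on $d,L,q,B$, but never on $N,\ep,\eta,D,\tau$.

\section{Connection with cryo-electron microscopy and quantum-limited imaging}\label{sec:connection}

Henderson~\cite{henderson} argued from radiation damage that molecules below a certain weight cannot be located and aligned in cryo-EM. Autocorrelation analysis was proposed as a way around this limit~\cite{toward,mtd}. Its sample complexity has since been studied in~\cite{note,markov,functional}, following the analysis of multi-reference alignment and orbit recovery~\cite{perry,orbit}. These works take noisy images as given, and the exponent $2q$ is the one expected from them. We include the micrograph in our theorems as a point of comparison.

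The distinction between solvent noise and shot noise is standard in cryo-EM, and the latter has been measured to be the larger~\cite{baxter}. The shot noise is related to~\eqref{eq:sigma} as follows. A pixel tolerates about $D/(1-\eta)$ incident electrons. The quantum Fisher information about a lossy phase is at most $4\eta/(1-\eta)$ per incident particle~\cite{escher}, and this value can be approached~\cite{koppell}. The product of these two numbers with $\ep^2$ is $1/\sigma^2$. Thus~\eqref{eq:micrograph} grants the micrograph the quantum-limited precision at every pixel. Ideal single-pass phase contrast gives the larger variance $\sigma^2/(1-\eta)$, and multi-pass microscopes aim to close this gap~\cite{juffmann,tem}. The gain studied here comes on top of that one and changes the exponent of $\sigma$.

The closest precedent for the exponent in~\eqref{eq:Nq} is in passive optical imaging. Tsang~\cite{tsang} showed that the best signal-to-noise ratio for the $q$th moment of a subdiffraction source of width $\Delta$ scales as $\Delta^{2\lceil q/2\rceil}$ per photon, against $\Delta^{2q}$ for direct imaging; see also~\cite{zhou}. He noted that the bound also applies to a fixed probe under a weak random displacement. It is a Fisher information bound for independent copies of one state. For $q=2$, the advantage of counting over homodyne detection is known in noise spectroscopy~\cite{ng,gardner}. Coincidences of scattered photons have long been used to estimate correlations of randomly oriented molecules~\cite{kam,ardenne}. Our experiment draws on these ideas.

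Our lower bound faces different obstacles. The probe is not fixed, the number of interactions is unbounded, and there is a single specimen whose pixels are dependent. Bounds in terms of absorption events go back to Mitchison, Massar and Pironio~\cite{mitchison,massar}. Replacing a channel by a program state is a known way to handle adaptivity~\cite{vidal,maccone}, and reusable registers acted on by a shift appear in~\cite{aberg}. We use a program state that is consumed exactly when the specimen is damaged. To our knowledge, this exact reduction, the sharp dependence on both noise levels for all $q$, and the resulting sample complexity of multi-target detection are new.

\section{Autocorrelation analysis in the dark field}\label{sec:darkfield}

Let $\Lambda'$ be the set of $j$ with $j+W\subset\Lambda$; note that $|\Lambda'|\geq N/L^d$. For a tuple $I=(i_1,\ldots,i_r)\in W^r$, the corresponding empirical autocorrelation of the clean field is
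\[
\mu_I(v)=\frac1{|\Lambda'|}\sum_{j\in\Lambda'}v[j+i_1]\cdots v[j+i_r].
\]
When this is computed from a micrograph, each of the $r$ factors carries its own shot noise. If instead the unscattered wave is almost cancelled, the probability of a count is quadratic in the specimen, and each detected electron supplies two factors. Coincidences of $\lceil q/2\rceil$ electrons then reach order $q$.

Specifically, set
\begin{gather*}
m=\lceil q/2\rceil,\qquad n=\max\{D,m\},\qquad
\kappa=\min\Big\{\Big\lfloor\frac1{1-\eta}\Big\rfloor,\Big\lfloor\frac1{\ep\tau}\Big\rfloor\Big\},\\
\alpha=\kappa\ep,\qquad\beta=\alpha\tau\le1 .
\end{gather*}
The experiment uses a finite set $\mathcal H$ of detector settings $h=(h_*,(h_i)_{i\in W})\in\C^{1+|W|}$. This set depends only on $d,L,q$ and is chosen in Appendix~\ref{app:darkfield}.

\begin{enumerate}
\item Give the points of $\Z^d$ independent uniform marks. Select $j\in\Lambda'$ if its mark is the largest within $\ell_\infty$-distance $L-1$. This has probability $p_0=(2L-1)^{-d}$, and the selected windows $j+W$ are disjoint. Give each an independent uniform setting $h^{(j)}\in\mathcal H$.
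\item Send $n$ electrons, one after the other, through each selected window. Each starts in the uniform superposition of $\ket\varnothing$ and $\ket{j+i}$, $i\in W$, and makes $\kappa$ passes. It is discarded at its first inelastic event.
\item Measure each surviving electron with the two-outcome measurement whose ``count'' has effect $\ket w\bra w$. For the setting $h$,
\[
\bra w=c_0\Big(\eta^{\kappa/2}\Big(\beta h_*-\sum_{i\in W}h_i\Big)\bra\varnothing+\sum_{i\in W}h_i\bra{j+i}\Big),
\]
where $c_0>0$ depends only on $\mathcal H$ and ensures $\|w\|\le1$. Record the number $Z_j$ of counts.
\end{enumerate}

While the window is intact, an electron produces a count with probability
\begin{equation}\label{eq:click}
P=\lambda\Big|h_*+\sum_{i\in W}h_i\zeta_i\Big|^2,\qquad
\zeta_i=\frac{e^{\iota\alpha u[j+i]}-1}{\beta},\qquad
\lambda=\frac{c_0^2\eta^\kappa\beta^2}{1+|W|}.
\end{equation}
For small phases, $\zeta_i\approx\iota u[j+i]/\tau$. Our estimators are linear combinations of the coincidence counts $\binom{Z_j}{m}$. The following result is proved in Appendix~\ref{app:darkfield}.

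\begin{proposition}\label{prop:darkfield}
Assume~\eqref{eq:range}. Let $v$ be deterministic, or random and independent of $\xi$, with $\E|v[j]|^{2q+2}\le B'$ for all $j$. The experiment above yields estimators with
\[
\E\,|\hat\mu_I-\mu_I(v)|^2\le C\Big(\frac{N_q}{N}+\frac1{\sigma^2}\Big)
\qquad\text{for all }I\in W^r,\ 1\le r\le q,
\]
where $C$ may depend on $B'$. The micrograph~\eqref{eq:micrograph} yields estimators with mean squared error at most $C\rho^{2q}/N$.
\end{proposition}

Multiple passes serve only to keep the constant bounded as $\eta\to1$. For fixed $\eta$, the same proof works with $\kappa=1$.

\section{Theory}\label{sec:theory}

We first reduce all experiments to a common form. We then determine the sample complexity under the Poisson model and under the well-separated model. Finally, we discuss images and cryo-EM. We assume~\eqref{eq:range} throughout.

\subsection{Limitations of arbitrary experiments}

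Let $\Gamma_{j,t}$, for $j\in\Lambda$ and $1\le t\le D$, be independent with $\Prob(\Gamma_{j,t}=k)=(1-\eta)\eta^k$ for $k\geq0$. Let $L^2(\Gamma)$ be the space of square-integrable complex functions of these variables. Define
\[
b[j]=\ep\sum_{t=1}^D(\Gamma_{j,t}-\E\Gamma_{j,t}),\qquad
\psi_u=\exp\Big(\iota\sum_{j\in\Lambda}u[j]b[j]\Big)\in L^2(\Gamma).
\]
The $b[j]$ are independent and centered, with variance $\ep^2D\eta/(1-\eta)^2=1/(4\sigma^2)$. The next theorem says that the unit vector $\psi_u$ holds everything that can be learned from the specimen before it is destroyed. The proof is in Appendix~\ref{app:simulation}.

\begin{thm}\label{thm:simulation}
For every experiment and every event $\mathcal E$ determined by its outcomes, there is an operator $0\preceq A\preceq \mathrm{Id}$ on $L^2(\Gamma)$ such that
\[
\Prob_u(\mathcal E)=\langle\psi_u,A\psi_u\rangle\qquad\text{for all }u\in\R^\Lambda .
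\]
\end{thm}

Since $\|\psi_u-\psi_{u'}\|\le\|\sum_j(u[j]-u'[j])b[j]\|=\|u-u'\|_2/(2\sigma)$, we obtain a detection limit that holds for every instrument in the model.

\begin{corollary}\label{cor:detection}
For every experiment and event, $|\Prob_u(\mathcal E)-\Prob_{u'}(\mathcal E)|\le\|u-u'\|_2/\sigma$. In particular, the two error probabilities of any test for the presence of a known signal $x$ at a given location sum to at least $1-\|x\|_2/\sigma$, even if the rest of the specimen is known.
\end{corollary}

To study estimation, we average over the solvent. For $0\preceq A\preceq\mathrm{Id}$, let
\begin{equation}\label{eq:F}
F(v)=\E_\xi\langle\psi_{v+\tau\xi},A\psi_{v+\tau\xi}\rangle .
\end{equation}
For $I=(j_1,\ldots,j_r)\in\Lambda^r$, write $|I|=r$, $\partial_I=\partial_{j_1}\cdots\partial_{j_r}$, and $z_I=z[j_1]\cdots z[j_r]$ for any vector $z$. A real array $(T_I)_{I\in\Lambda^r}$ is \emph{$R$-local} if it vanishes on tuples of $\ell_\infty$-diameter greater than $R$. The following lemma, proved in Appendix~\ref{app:derivatives}, is the source of the exponents in~\eqref{eq:Nq}.

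\begin{lem}\label{lem:derivatives}
For every $r\ge1$, $v\in\R^\Lambda$, $I\in\Lambda^r$ and $R$-local array $T$ of order $r$,
\begin{align}
|\partial_IF(v)|&\le C\rho^{-r},\label{eq:pointwise}\\
\Big|\sum_{J\in\Lambda^r}T_J\,\partial_JF(v)\Big|&\le C\|T\|_\infty\sqrt{N/N_r},\label{eq:summed}
\end{align}
where $C$ depends only on $d,r,R$. If instead $F(v)$ is the probability of an event for the micrograph~\eqref{eq:micrograph}, the same bounds hold with $\rho^{2r}$ in place of $N_r$.
\end{lem}

The idea is that when $r$ derivatives act on $\langle\psi,A\psi\rangle$, one side receives at least $\lceil r/2\rceil$ of them, and each of these contributes a factor $1/\sigma$. The remaining derivatives can be moved onto the solvent, where each contributes $1/\tau$.

\subsection{Guarantees for the Poisson model}

The autocorrelations of the unknown $\nu$ are
\[
a_\nu^r[\ell_1,\ldots,\ell_{r-1}]=\int\sum_{i\in\Z^d}x[i]\,x[i+\ell_1]\cdots x[i+\ell_{r-1}]\,d\nu(x).
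\]
These are the quantities $\gamma a_x^r$ of~\cite{mtd}. We first determine how accurately they can be measured. Below, $\|\nu-\nu'\|$ is the total variation norm.

\begin{thm}\label{thm:autocorrelations}
Fix $q\ge1$. Under the Poisson model, the following hold.
\begin{enumerate}
\item[(a)] The dark-field experiment estimates $a^1_\nu,\ldots,a_\nu^q$ with mean squared error at most $C(N_q/N+\sigma^{-2})$, for every $\nu$.
\item[(b)] If $a_\nu^r=a_{\nu'}^r$ for all $r<q$, then for every experiment and event,
\[
|\Prob_\nu(\mathcal E)-\Prob_{\nu'}(\mathcal E)|\le C\|\nu-\nu'\|\Big(\sqrt{\frac N{N_q}}+\frac{N}{\rho N_q}\Big).
\]
\item[(c)] If $N_q\le N\le\sigma^2N_q$, the minimax mean squared error for $a_\nu^q$, over all experiments and estimators, lies between $cN_q/N$ and $CN_q/N$.
\end{enumerate}
\end{thm}

Now let $(\nu_\theta)_{\theta\in\Theta}$ be a weakly continuous family, indexed by a compact metric space with at least two points. Its \emph{order} is the least $q$ for which $\theta\mapsto(a^1_{\nu_\theta},\ldots,a^q_{\nu_\theta})$ is injective. Our main result is the following.

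\begin{thm}\label{thm:main}
Consider a family of finite order $q$ under the Poisson model. The sample complexity of estimating $\theta$, over all experiments, is
\[
N_q=\tau^{2\lfloor q/2\rfloor}(\sigma^2+\tau^2)^{\lceil q/2\rceil},
\]
and the dark-field experiment attains it. The sample complexity for the micrograph~\eqref{eq:micrograph} is $(\sigma^2+\tau^2)^q$.
\end{thm}

Both theorems are proved in Appendix~\ref{app:poisson}. It follows that, for $q\ge2$, recording a micrograph is optimal up to constants exactly when $\sigma/\tau$ stays bounded.

\subsection{Guarantees for the homogeneous well-separated model}

Let $\mathcal X\subset[-B,B]^L$ be a compact set of signals with $x[0]x[L-1]\neq0$. We assume that $\mathcal X$ contains two distinct signals with the same first- and second-order autocorrelations. For example, it suffices that it contain a non-palindromic signal and its reversal. Fix $0<\gamma_0\le1/4$.

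\begin{thm}\label{thm:separated}
Under the well-separated model, consider estimating $x\in\mathcal X$ uniformly over all location sequences of density $\gamma\ge\gamma_0$. The sample complexity over all experiments is $\tau^2(\sigma^2+\tau^2)^2$, and the dark-field experiment attains it by counting pairs of electrons. The sample complexity for the micrograph is $(\sigma^2+\tau^2)^3$.
\end{thm}

The proof is in Appendix~\ref{app:separated}. Its lower bound compares any two bounded, finitely dependent fields that have the same mean and covariance.

\subsection{Images and three-dimensional structures}

In dimension $d\geq2$, a signal with irreducible $z$-transform is determined by its second-order autocorrelation up to sign, translation and point reflection, and almost all signals have this property when $L\geq 2$~\cite{hayes}. Consider a compact set of such signals with nonzero sum and nonzero corner entries, and let one of them occur at Poisson locations with known positive density. The sum fixes the sign and the corners fix the translation. By Theorem~\ref{thm:autocorrelations}(a) with $q=2$ and compactness, the signal can be estimated up to reflection once $N\gg\tau^2\rho^2$ and $\sigma\to\infty$. For fixed $\tau$, this is $N\gg\sigma^2$.

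Even if the locations were revealed, two different signals would give fields with $\E\|v-v'\|_2\le C\sqrt N$. By Corollary~\ref{cor:detection}, order $\sigma^2$ pixels would still be needed. For this task, then, ignorance of the locations costs only a constant factor.

In the simplified cryo-EM model of~\cite{mtd}, $d=2$ and each occurrence is a tomographic projection of a randomly rotated volume. Suppose that the volume ranges over a compact subset of a finite-dimensional space of bounded functions, and that the density and the rotation distribution are fixed. The autocorrelations are then polynomials in the coefficients of the volume. By Hilbert's basis theorem, agreement of finitely many of them implies agreement of all. After identifying volumes whose autocorrelations all agree, we obtain a family of finite order, to which Theorem~\ref{thm:main} applies unless it is a single point.

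We do not determine that order here. The authors of~\cite{mtd} raise the concern that high resolution may call for autocorrelations beyond the third, at a greater cost in data. For fixed $\tau$, our results show that the fourth has the same optimal cost $\sigma^4$ as the third.

\section{Summary}

We determined the sample complexity of multi-target detection when the only restriction on the measurement is the damage it causes. Individual occurrences remain undetectable for every experiment. Estimation, however, is cheaper than the micrograph model suggests: of the $q$ factors of $\sigma^2+\tau^2$, exactly $\lfloor q/2\rfloor$ can be replaced by $\tau^2$. Independent electrons and coincidence counting achieve this, and entanglement and adaptivity can improve only the constant.

The model is idealized. The upper bound assumes a stable reference path, perfect rejection of inelastic electrons, no dark counts and a known solvent level. The lower bound uses the presence of white Gaussian solvent and treats damage as local to a pixel. The signal size is fixed, and we have not optimized the dependence of the constants on it. Determining that dependence, and the effect of imperfect optics, is the next step toward deciding how much of the gain is available for real molecules.

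\begin{thebibliography}{99}\small

\bibitem{aberg} J.~{\AA}berg. Catalytic coherence. \emph{Phys. Rev. Lett.}, 113:150402, 2014.

\bibitem{markov} K.~Abraham, A.~Balanov, T.~Bendory, and C.~Esteve-Yag\"ue. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775, 2025.

\bibitem{note} A.~Balanov, S.~Kreymer, and T.~Bendory. A note on the sample complexity of multi-target detection. arXiv:2501.11980, 2025.

\bibitem{orbit} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66:236--319, 2023.

\bibitem{baxter} W.~T. Baxter, R.~A. Grassucci, H.~Gao, and J.~Frank. Determination of signal-to-noise ratios and spectral SNRs in cryo-EM low-dose imaging of molecules. \emph{J. Struct. Biol.}, 166:126--132, 2009.

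\bibitem{mtd} T.~Bendory, N.~Boumal, W.~Leeb, E.~Levin, and A.~Singer. Multi-target detection with application to cryo-electron microscopy. \emph{Inverse Problems}, 35:104003, 2019.

\bibitem{toward} T.~Bendory, N.~Boumal, W.~Leeb, E.~Levin, and A.~Singer. Toward single particle reconstruction without particle picking: Breaking the detection limit. \emph{SIAM J. Imaging Sci.}, 16:886--910, 2023.

\bibitem{maccone} R.~Demkowicz-Dobrza\'nski and L.~Maccone. Using entanglement against noise in quantum metrology. \emph{Phys. Rev. Lett.}, 113:250801, 2014.

\bibitem{escher} B.~M. Escher, R.~L. de~Matos~Filho, and L.~Davidovich. General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology. \emph{Nature Physics}, 7:406--411, 2011.

\bibitem{gardner} J.~W. Gardner, T.~Gefen, S.~A. Haine, J.~J. Hope, and Y.~Chen. Stochastic waveform estimation at the fundamental quantum limit. arXiv:2404.13867, 2024.

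\bibitem{hayes} M.~H. Hayes. The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 30:140--154, 1982.

\bibitem{henderson} R.~Henderson. The potential and limitations of neutrons, electrons and X-rays for atomic resolution microscopy of unstained biological molecules. \emph{Q. Rev. Biophys.}, 28:171--193, 1995.

\bibitem{juffmann} T.~Juffmann, S.~A. Koppell, B.~B. Klopfer, C.~Ophus, R.~M. Glaeser, and M.~A. Kasevich. Multi-pass transmission electron microscopy. \emph{Sci. Rep.}, 7, 2017.

\bibitem{kam} Z.~Kam. Determination of macromolecular structure in solution by spatial correlation of scattering fluctuations. \emph{Macromolecules}, 10:927--934, 1977.

\bibitem{tem} S.~A. Koppell et al. Transmission electron microscopy at the quantum limit. arXiv:2201.09183, 2022.

\bibitem{koppell} S.~A. Koppell and M.~A. Kasevich. Optimal dose-limited phase estimation without entanglement. arXiv:2203.10137, 2022.

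\bibitem{last} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{functional} A.~Little, D.~Sanz-Alonso, M.~Sweeney, and R.~Yang. Functional multi-target detection via bispectrum inversion. arXiv:2605.31579, 2026.

\bibitem{massar} S.~Massar, G.~Mitchison, and S.~Pironio. Minimal absorption measurements. arXiv:quant-ph/0102116, 2001.

\bibitem{mitchison} G.~Mitchison and S.~Massar. Absorption-free discrimination between semitransparent objects. \emph{Phys. Rev. A}, 63:032105, 2001.

\bibitem{ng} S.~Ng et al. Spectrum analysis with quantum dynamical systems. \emph{Phys. Rev. A}, 93:042121, 2016.

\bibitem{perry} A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet, and A.~Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943, 2017.

\bibitem{rinott} Y.~Rinott and V.~Rotar. On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method. \emph{Probab. Theory Related Fields}, 126:528--570, 2003.

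\bibitem{tsang} M.~Tsang. Quantum limit to subdiffraction incoherent optical imaging. \emph{Phys. Rev. A}, 99:012305, 2019.

\bibitem{vidal} G.~Vidal, L.~Masanes, and J.~I. Cirac. Storing quantum dynamics in quantum states: A stochastic programmable gate. \emph{Phys. Rev. Lett.}, 88:047905, 2002.

\bibitem{ardenne} B.~von Ardenne, M.~Mechelke, and H.~Grubm\"uller. Structure determination from single molecule X-ray scattering with three photons per image. \emph{Nat. Commun.}, 9:2375, 2018.

\bibitem{zhou} S.~Zhou and L.~Jiang. Modern description of Rayleigh's criterion. \emph{Phys. Rev. A}, 99:013808, 2019.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:darkfield}}\label{app:darkfield}

\subsection{The parameters}

By~\eqref{eq:range}, $\kappa\geq1$ and $\eta^\kappa\ge\eta^{1/(1-\eta)}\ge1/4$. Moreover,
\begin{equation}\label{eq:alpha}
\alpha\le\frac{\ep}{1-\eta}=\frac1{2\sigma\sqrt{\eta D}}\le\frac1\sigma .
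\end{equation}
If $\kappa=\lfloor1/(1-\eta)\rfloor$, then $n\beta^2\ge D\ep^2\tau^2/(4(1-\eta)^2)\ge\tau^2/(16\sigma^2)$. Otherwise $\beta\ge1/2$ and $n\beta^2\geq1/4$. In both cases,
\begin{equation}\label{eq:nlambda}
(n\lambda)^{-1}\le C\rho^2/\tau^2 .
\end{equation}

\subsection{The coincidence counts}

For a selected window with setting $h$, define
\[
U_j=\lambda^{-m}\binom{Z_j}{m}\Big/\binom nm,\qquad
\pi_h(\zeta)=\Big|h_*+\sum_{i\in W}h_i\zeta_i\Big|^{2m}.
\]
Given $u$ and $h$, the variable $U_j$ has the law it would have if $Z_j$ were binomial with parameters $n$ and $P$ from~\eqref{eq:click}. To see this, note that each electron causes at most one inelastic event. If $n=D$, no pass ever meets a destroyed pixel, so $Z_j$ is binomial. If $n=m>D$, then $\lambda^mU_j$ is the indicator that all $m$ electrons are counted. No damage occurs on that event, so its probability is $P^m$.

For binomial $Z_j$, the variable $\lambda^mU_j$ is the average, over $m$-subsets of the electrons, of the indicator that the whole subset is counted. Two independent uniform $m$-subsets share exactly $l$ elements with probability at most $Cn^{-l}$. Hence
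\[
\E[U_j\mid u,h]=\pi_h(\zeta),\qquad
\E[U_j^2\mid u,h]\le C\sum_{l=0}^m(P/\lambda)^{2m-l}(n\lambda)^{-l}.
\]
We have $|\zeta_i|\le|u[j+i]|/\tau\le|v[j+i]|+|\xi[j+i]|$ and $4m\le2q+2$. With~\eqref{eq:nlambda} and $\rho\geq\tau$, this gives
\begin{equation}\label{eq:U2}
\E\, U_j^2\le C(\rho/\tau)^{2m}.
\end{equation}

\subsection{The estimator}

Let $\mathcal P$ be the complex vector space of polynomials that have degree at most $m$ in $\zeta$ and at most $m$ in $\bar\zeta$. The polynomials $\pi_h$, $h\in\C^{1+|W|}$, span $\mathcal P$. Indeed, applying a linear functional to $\pi_h$ gives a polynomial in $(h,\bar h)$ whose coefficients are nonzero multiples of the values of the functional on the monomials of $\mathcal P$. If this polynomial vanishes for all $h$, the functional is zero. Choose $\mathcal H$ so that $(\pi_h)_{h\in\mathcal H}$ is a basis of $\mathcal P$.

Fix $I=(i_1,\ldots,i_r)\in W^r$ with $r\le q$, and let $e_a=(-1)^{a-1}$. For $z\in\C^W$, define
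\[
\varphi(z)=\prod_{a=1}^r\frac{e^{\iota e_a\alpha z[i_a]}-1}{\iota e_a\alpha},\qquad
\tilde\varphi(z)=\E\,\varphi(z+\iota\tau\xi''),
\]
where $\xi''$ is a standard Gaussian vector. The function $\varphi$ is a linear combination of exponentials $e^{\iota\langle g,z\rangle}$ with real $g$. Passing to $\tilde\varphi$ multiplies each by $e^{\tau^2\|g\|^2/2}$, and averaging over the solvent multiplies it by $e^{-\tau^2\|g\|^2/2}$. Therefore
\begin{equation}\label{eq:unbiased}
\E_\xi\,\tilde\varphi(u[j+\cdot\,])=\varphi(v[j+\cdot\,]).
\end{equation}
At $z=u[j+\cdot\,]+\iota\tau\xi''$, a factor of $\varphi$ with $i_a=i$ equals
\[
-\iota\tau\Big(\zeta_ie^{-\beta\xi''[i]}+\frac{e^{-\beta\xi''[i]}-1}{\beta}\Big)
\quad\text{or}\quad
\iota\tau\Big(\bar\zeta_ie^{\beta\xi''[i]}+\frac{e^{\beta\xi''[i]}-1}{\beta}\Big),
\]
according to whether $e_a=1$ or $e_a=-1$. There are at most $m$ factors of each kind. Since $\beta\le1$, the coefficients inside the parentheses are bounded by $e^{|\xi''[i]|}$. Thus $\tilde\varphi(u[j+\cdot\,])$ is a known element of $\mathcal P$ with coefficients at most $C\tau^r$, and we can write
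\[
\tilde\varphi(u[j+\cdot\,])=\sum_{h\in\mathcal H}c_{I,h}\,\pi_h(\zeta),\qquad|c_{I,h}|\le C\tau^q .
\]
Let $X_j=p_0^{-1}|\mathcal H|\,c_{I,h^{(j)}}U_j$ if $j$ is selected, and $X_j=0$ otherwise. The estimator is
\[
\hat\mu_I=\re\frac1{|\Lambda'|}\sum_{j\in\Lambda'}X_j .
\]

\subsection{Bias and variance}

By~\eqref{eq:unbiased}, $\E[X_j\mid v]=\varphi(v[j+\cdot\,])$. For real $t$, the quantity $(e^{\pm\iota\alpha t}-1)/(\pm\iota\alpha)$ has modulus at most $|t|$ and differs from $t$ by at most $\alpha t^2/2$. Hence
\[
\Big|\varphi(v[j+\cdot\,])-\prod_{a=1}^rv[j+i_a]\Big|\le C\alpha\max_{i\in W}|v[j+i]|^{r+1}.
\]
By~\eqref{eq:alpha}, the conditional bias has mean square at most $C/\sigma^2$.

Given $v$, the variables $X_j$ and $X_k$ are independent when $\|j-k\|_\infty\geq2L$, because they involve disjoint sets of marks, settings, solvent entries and electrons. By~\eqref{eq:U2},
\[
\E|X_j|^2\le C\tau^{2q}(\rho/\tau)^{2m}=CN_q .
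\]
The expected conditional variance of $\hat\mu_I$ is therefore at most $CN_q/N$. This proves the first claim.

For the micrograph, use $X_j=\E_{\xi''}\prod_a(y[j+i_a]+\iota\rho\,\xi''[i_a])$. Its conditional mean given $v$ is $\prod_av[j+i_a]$, since all moments of positive order of a centered circular complex Gaussian vanish. Its second moment is at most $C\rho^{2r}$, and the same variance argument applies. \qed

\section{Proof of Theorem~\ref{thm:simulation}}\label{app:simulation}

On the space $\ell^2(\{0,1,2,\ldots\})$, consider the unit vectors and the backward shift
\[
g(\omega)=\sqrt{1-\eta}\sum_{k\ge0}\eta^{k/2}e^{\iota k\omega}\ket k,\qquad S=\sum_{k\ge1}\ket{k-1}\bra k .
\]
They satisfy
\begin{equation}\label{eq:eigen}
Sg(\omega)=\sqrt\eta\,e^{\iota\omega}g(\omega),\qquad
\langle0|g(\omega)\rangle=\sqrt{1-\eta},\qquad
S^*S+\Pi=\mathrm{Id},
\end{equation}
where $\Pi=\ket0\bra0$.

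Fix an experiment with at most $T_0$ passes. For each pixel $j$, form a queue of $D$ registers in the state $g(\ep u[j])$, followed by $T_0$ registers in the state $g(0)$. The latter can be prepared without knowing $u$. Let $S_j$ and $\Pi_j$ act on the register currently at the head of queue $j$. Run the experiment, but replace every pass by the measurement with Kraus operators
\[
\tilde M_\varnothing=\ket\varnothing\bra\varnothing\otimes\mathrm{Id}+\sum_{j\in\Lambda}\ket j\bra j\otimes S_j,\qquad
\tilde M_j=\ket\varnothing\bra j\otimes\Pi_j .
\]
After outcome $j$, discard the head of queue $j$. The third identity in~\eqref{eq:eigen} gives $\sum_o\tilde M_o^*\tilde M_o=\mathrm{Id}$, so this is a valid measurement. It does not depend on $u$.

Suppose that before a pass the joint state is $\phi\otimes G$, where $\phi$ is a state of the apparatus and $G$ is the product of the remaining registers, each in its initial state. The head of queue $j$ is in the state $g(\ep u[j])$ if fewer than $D$ events have occurred at $j$, and in the state $g(0)$ otherwise. This matches the current phase of pixel $j$. The first two identities in~\eqref{eq:eigen} give
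\[
\tilde M_\varnothing(\phi\otimes G)=(M_\varnothing\phi)\otimes G,\qquad
\tilde M_j(\phi\otimes G)=(M_j\phi)\otimes G',
\]
where $G'$ is $G$ with the head of queue $j$ set to $\ket0$. That register is then discarded. Thus the outcome probabilities and the state of the apparatus are exactly those of~\eqref{eq:pass}, and all remaining registers are unchanged. The same holds for mixed states of the apparatus, by linearity. By induction over the passes, the simulation reproduces the joint law of all outcomes.

The simulation is a measurement, independent of $u$, of the state $\bigotimes_jg(\ep u[j])^{\otimes D}$. The probability of $\mathcal E$ is therefore a quadratic form in that state, given by a fixed operator between $0$ and $\mathrm{Id}$. Dividing each coordinate by the square root of its probability under the law of $\Gamma$ is a unitary map onto $L^2(\Gamma)$. It sends the state to $\exp(\iota\ep\sum_{j,t}u[j]\Gamma_{j,t})$, which equals $\psi_u$ times a constant of modulus one. That constant does not affect the quadratic form. \qed

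\section{Proof of Lemma~\ref{lem:derivatives}}\label{app:derivatives}

We have $\Prob((1-\eta)\Gamma_{j,t}\ge z)\le e^{-z}$ for $z\geq0$. By the Marcinkiewicz--Zygmund inequality, for every $p\geq2$,
\[
\|b[j]\|_{L^p}\le C_p\frac{\ep\sqrt D}{1-\eta}\le\frac{C_p}\sigma .
\]
Hence $u\mapsto\psi_u$ is smooth as a map into $L^2(\Gamma)$, with
\[
\partial_J\psi_u=\iota^{|J|}b_J\psi_u,\qquad\|b_J\|_{L^2}\le C\sigma^{-|J|}.
\]
Let $f(u)=\langle\psi_u,A\psi_u\rangle\in[0,1]$. The product rule gives $|\partial_If|\le C\sigma^{-r}$.

Let $\He_I(\xi)$ be the product over $j$ of the probabilists' Hermite polynomials in $\xi[j]$, with degree equal to the multiplicity of $j$ in $I$. For bounded smooth $H$ with bounded derivatives, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\,\partial_IH(v+\tau\xi)=\tau^{-|I|}\,\E[\He_I(\xi)H(v+\tau\xi)] .
\end{equation}
Taking $H=f$, we find $|\partial_IF|\le C\min\{\sigma^{-r},\tau^{-r}\}\le C\rho^{-r}$. This is~\eqref{eq:pointwise}.

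For~\eqref{eq:summed}, we may assume that $T$ is symmetric and $\|T\|_\infty\le1$. For $0\le l\le r$, define
\[
Q_l=\sum_{I\in\Lambda^{r-l}}\sum_{J\in\Lambda^l}T_{IJ}\,\He_I(\xi)\,b_J ,
\]
with $\xi$ and $b$ independent. There are at most $CN$ nonzero terms, each of $L^2$ norm at most $C\sigma^{-l}$. By locality, each is independent of all but $C$ of the others. Also, $\E\,\He_I=0$ for nonempty $I$. Consequently,
\begin{equation}\label{eq:Q}
\Var Q_l\le CN\sigma^{-2l},\qquad\E\, Q_l=0\quad\text{for }l<r .
\end{equation}

If $\tau\ge\sigma$, then~\eqref{eq:ibp} and~\eqref{eq:Q} give
\[
\Big|\sum_IT_I\partial_IF(v)\Big|=\tau^{-r}\big|\E[Q_0f(v+\tau\xi)]\big|\le C\sqrt N\tau^{-r}.
\]
This suffices, because $N_r\le2^r\tau^{2r}$ in this case.

Now let $\tau<\sigma$. Put $\Phi(u',u'')=\langle\psi_{u'},A\psi_{u''}\rangle$, and let $\partial',\partial''$ denote derivatives in the two arguments. Differentiating along the diagonal $u'=u''=u$ amounts to applying $\partial=\partial'+\partial''$. By symmetry of $T$,
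\[
\sum_{I\in\Lambda^r}T_I\partial_If(u)=\sum_{k=0}^r\binom rk\sum_{|I|=r-k,\,|J|=k}T_{IJ}\,\partial'_I\partial''_J\Phi(u,u).
\]
Since $A$ is self-adjoint, the terms $k$ and $r-k$ are complex conjugates. The sum is therefore the real part of a real linear combination of the terms with $k\ge\lceil r/2\rceil$. In those terms, substitute $\partial'=\partial-\partial''$ and expand. This never decreases the number of factors $\partial''$. We obtain real numbers $c_l$, depending only on $r$, such that
\[
\sum_{I\in\Lambda^r}T_I\partial_If(u)=\re\sum_{l=\lceil r/2\rceil}^rc_l\sum_{|I|=r-l,\,|J|=l}T_{IJ}\,\partial_I\langle\psi_u,A\,\partial_J\psi_u\rangle .
\]
Set $u=v+\tau\xi$, average over $\xi$, and apply~\eqref{eq:ibp} to the outer derivatives:
\[
\sum_{I\in\Lambda^r}T_I\partial_IF(v)=\re\sum_{l=\lceil r/2\rceil}^rc_l\,\iota^l\,\tau^{l-r}\,\E_\xi\langle\psi_u,A(Q_l\psi_u)\rangle .
\]
Here $Q_l$ is regarded, for fixed $\xi$, as a function of $\Gamma$. Since $|\psi_u|=1$ pointwise and $\|A\|\le1$, the Cauchy--Schwarz inequality and~\eqref{eq:Q} give
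\[
\tau^{l-r}\big|\E_\xi\langle\psi_u,A((Q_l-\E Q_l)\psi_u)\rangle\big|
\le C\sqrt N\,\tau^{l-r}\sigma^{-l}\le C\sqrt{N/N_r}.
\]
The last step uses $l\geq\lceil r/2\rceil$, $\tau<\sigma$ and $\rho\le\sqrt2\sigma$. Only $Q_r$ can have nonzero mean, so
\[
\Big|\sum_{I\in\Lambda^r}T_I\partial_IF(v)-\chi F(v)\Big|\le C\sqrt{N/N_r},\qquad\chi=\re(c_r\iota^r)\,\E Q_r .
\]
The number $\chi$ does not depend on $A$. For $A=\mathrm{Id}$ we have $F\equiv1$, and the inequality becomes $|\chi|\le C\sqrt{N/N_r}$. Since $0\le F\le1$ for every $A$, the bound~\eqref{eq:summed} follows.

For the micrograph, $F(v)=\E f(v+\rho\xi)$ with $f$ an indicator function. Differentiating the Gaussian density gives $\partial_IF(v)=\rho^{-r}\E[\He_I(\xi)f(v+\rho\xi)]$. Both bounds follow as above, the second from the estimate on $Q_0$. \qed

\section{Proofs of Theorems~\ref{thm:autocorrelations} and~\ref{thm:main}}\label{app:poisson}

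\subsection{Theorem~\ref{thm:autocorrelations}(a)}

The Poisson field is stationary, its entries have moments of all orders bounded uniformly in $\nu$, and its restrictions to sets at distance at least $L$ are independent. Thus $\mu_I(v)$ has mean $\E\, v_I$ and variance at most $C/N$. By Proposition~\ref{prop:darkfield}, all joint moments of $v$ on a window, up to order $q$, can be estimated with mean squared error $C(N_q/N+\sigma^{-2})$. Clipping the estimates to a fixed interval that contains the true moments does not increase the error.

By the exponential formula for Poisson processes,
\[
\log\E\, e^{\langle z,v\rangle}=\sum_{j\in\Z^d}\int\big(e^{\langle z,x^{(j)}\rangle}-1\big)\,d\nu(x),
\]
where $x^{(j)}$ is $x[\,\cdot-j]$ restricted to $\Lambda$. The joint cumulant of $v$ at $I=(j_1,\ldots,j_r)\in\Lambda^r$ is therefore
\begin{equation}\label{eq:cumulant}
\sum_{j\in\Z^d}\int x^{(j)}_I\,d\nu(x)=a_\nu^r[j_2-j_1,\ldots,j_r-j_1].
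\end{equation}
Every entry of $a_\nu^r$ that can be nonzero arises from a tuple inside one window. Cumulants are polynomials in moments, hence Lipschitz functions of them on bounded sets. This proves (a).

\subsection{Theorem~\ref{thm:autocorrelations}(b)}

By Theorem~\ref{thm:simulation}, $\Prob_\nu(\mathcal E)=\E_\nu F(v)$ with $F$ as in~\eqref{eq:F}. Let $\nu_t=(1-t)\nu+t\nu'$. At most $CN$ locations affect $v$, so the relevant Poisson process has finite intensity. Conditioning on its number of points and differentiating the resulting series gives the standard perturbation formula~\cite[Chapter 19]{last}
\[
\frac d{dt}\E_{\nu_t}F(v)=\sum_{j}\int\E_{\nu_t}\big[F(v+x^{(j)})-F(v)\big]\,d(\nu'-\nu)(x).
\]
Expand $F$ about $v$ to order $2q$. Each $x^{(j)}$ has at most $L^d$ nonzero entries, all bounded by $B$, so~\eqref{eq:pointwise} bounds each remainder by $C\rho^{-2q-1}$. Summing over $j$,
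\[
\frac d{dt}\E_{\nu_t}F(v)=\sum_{r=1}^{2q}\frac1{r!}\,\E_{\nu_t}\sum_{I\in\Lambda^r}T^r_I\,\partial_IF(v)+O\big(\|\nu-\nu'\|N\rho^{-2q-1}\big),
\]
where, by~\eqref{eq:cumulant}, $T_I^r=(a^r_{\nu'}-a^r_\nu)[j_2-j_1,\ldots,j_r-j_1]$. These arrays vanish for $r<q$. For $r\ge q$ they are $L$-local, with entries at most $C\|\nu-\nu'\|$. Apply~\eqref{eq:summed}, and note that $N_r\ge N_q$ for $r\ge q$ and $\rho^{2q}\ge N_q$. Integrating over $t\in[0,1]$ proves (b).

\subsection{Theorem~\ref{thm:autocorrelations}(c)}

The upper bound follows from (a), since $\sigma^{-2}\le N_q/N$. For the lower bound, consider the $q$ signals whose only nonzero entry is $x[0]=kB/q$, for $k=1,\ldots,q$. The matrix $((kB/q)^r)_{1\le r,k\le q}$ is invertible. Hence there is a signed measure $\Delta$ on these signals whose autocorrelations vanish at orders $r<q$ but not at order $q$. Scale it so that $\|\Delta\|=B/2$.

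Let $\nu=|\Delta|$ and $\nu'=\nu+\delta\Delta$, with $\delta=c_1\sqrt{N_q/N}$ and $0<c_1\le1$. Both are nonnegative measures of mass at most $B$. By (b), the laws of the outcomes of any experiment are at total variation distance at most
\[
Cc_1\Big(1+\frac1\rho\sqrt{N/N_q}\Big)\le2Cc_1,
\]
which is at most $1/2$ for a small constant $c_1$. The two values of $a^q$ are at distance at least $c\delta$. Under one of the two measures, any estimator thus errs by at least $c\delta/2$ with probability at least $1/4$. This proves (c). \qed

\subsection{Theorem~\ref{thm:main}}

The map $\theta\mapsto(a^1_{\nu_\theta},\ldots,a^q_{\nu_\theta})$ is continuous and injective on a compact space, so its inverse is uniformly continuous. Let $\hat\theta$ be a least-squares fit to the estimates from part (a). Its autocorrelations differ from the true ones by at most twice the estimation error. Thus $\hat\theta$ is uniformly consistent when $N/N_q\to\infty$ and $\sigma\to\infty$.

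By minimality of $q$, there are $\theta\ne\theta'$ whose autocorrelations agree at all orders below $q$. If $N/N_q\to0$, part (b) shows that the total variation distance between their outcome laws tends to zero, for any sequence of experiments. No estimator can then be consistent at both.

For the micrograph, repeat the proofs of (a) and (b) with the micrograph statements of Proposition~\ref{prop:darkfield} and Lemma~\ref{lem:derivatives}. This replaces $N_r$ by $\rho^{2r}$ throughout, and the same two arguments apply. \qed

\section{Proof of Theorem~\ref{thm:separated}}\label{app:separated}

\subsection{The upper bound}

We use the ratio formula of~\cite{mtd}. By separation, $v[j]v[j+L-1]$ is nonzero only if an occurrence starts at $j$. Hence
\[
\mu_{(0,L-1)}(v)=\frac{|s|}{|\Lambda'|}\,x[0]x[L-1],\qquad
\mu_{(0,i,L-1)}(v)=x[i]\,\mu_{(0,L-1)}(v).
\]
The first quantity is bounded away from zero, because $\gamma\ge\gamma_0$ and $\mathcal X$ is compact. By Proposition~\ref{prop:darkfield} with $q=3$, the estimator $\hat x[i]=\hat\mu_{(0,i,L-1)}/\hat\mu_{(0,L-1)}$ is uniformly consistent when $N/N_3\to\infty$ and $\sigma\to\infty$. For the micrograph, it is uniformly consistent when $N/\rho^6\to\infty$.

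\subsection{Comparison with a Gaussian field}

A random field is \emph{$R$-dependent} if its restrictions to any two sets at distance greater than $R$ are independent. The proof of the next lemma combines Gaussian interpolation with a local expansion of the kind used in Stein's method~\cite{rinott}.

\begin{lem}\label{lem:gaussian}
Let $v$ be an $R$-dependent field on $\Lambda$ with entries bounded by $B$, and let $G$ be a Gaussian field with the same mean and covariance. For $F$ as in~\eqref{eq:F},
\[
|\E F(v)-\E F(G)|\le C\big(\sqrt{N/N_3}+N/N_3\big),
\]
where $C$ may depend on $R$. For the micrograph, the same holds with $\rho^6$ in place of $N_3$.
\end{lem}

\begin{proof}
Let $w=v-\E v$, and write $|H|_k=\max_{|J|=k}\sup|\partial_JH|$. We first prove the following claim by induction on $p\geq0$. Let $Y$ be a bounded function of the entries of $w$ within distance $R_0$ of a pixel $j$. Then there are bounded coefficients $c_J$, supported on tuples within bounded distance of $j$, such that every smooth $H$ satisfies
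\begin{equation}\label{eq:local}
\E[YH(w)]=\sum_{|J|\le p}c_J\,\E\,\partial_JH(w)+O(|H|_{p+1}).
\end{equation}
The coefficients do not depend on $H$. All bounds depend only on $p,d,B,R,R_0$ and the bound on $Y$.

Let $\mathcal B$ be the set of pixels within distance $R_0+R$ of $j$, and let $w^\circ$ be $w$ with its entries in $\mathcal B$ set to zero. Then $Y$ is independent of $w^\circ$, so $\E[(Y-\E Y)H(w^\circ)]=0$. Expanding $H(w^\circ)$ about $w$ to order $p$ gives
\[
\E[YH(w)]=\E Y\,\E H(w)-\sum_{k=1}^p\frac{(-1)^k}{k!}\sum_{J\in\mathcal B^k}\E\big[(Y-\E Y)\,w_J\,\partial_JH(w)\big]+O(|H|_{p+1}).
\]
For $p=0$, this is the claim. For $p>0$, apply the claim of order $p-k$ to the variable $(Y-\E Y)w_J$ and the function $\partial_JH$. This proves~\eqref{eq:local}.

Now take $Y=w[j]$ and $p=4$, and call the coefficients $c_{j,J}$. The choice $H=1$ shows that the coefficient of the empty tuple is zero. The choice $H(w)=w[k]$ shows that $c_{j,(k)}=\E\, w[j]w[k]$.

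Let $G$ be independent of $v$, and put $z_t=\E v+\sqrt t\,w+\sqrt{1-t}\,(G-\E v)$. For $0<t<1$, Gaussian integration by parts in $G$ gives
\[
\frac d{dt}\E F(z_t)=\frac1{2\sqrt t}\sum_j\E\big[w[j]\,\partial_jF(z_t)\big]-\frac12\sum_{j,k}c_{j,(k)}\,\E\,\partial_j\partial_kF(z_t).
\]
Conditionally on $G$, apply~\eqref{eq:local} to $H(w)=\partial_jF(z_t)$. By~\eqref{eq:pointwise}, $|H|_5\le Ct^{5/2}\rho^{-6}$. The terms with $|J|=1$ cancel the second sum, which leaves
\[
\frac d{dt}\E F(z_t)=\frac12\sum_{k=2}^4t^{(k-1)/2}\,\E\sum_{j\in\Lambda}\sum_{|J|=k}c_{j,J}\,\partial_j\partial_JF(z_t)+O(N\rho^{-6}).
\]
The arrays $(c_{j,J})$ here are bounded and local, of orders $3$, $4$ and $5$. By~\eqref{eq:summed}, their contribution is at most $C\sqrt{N/N_3}$. Since $\rho^6\geq N_3$, integrating over $t$ proves the lemma. The proof for the micrograph is identical.
\end{proof}

\subsection{The lower bound}

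Give the integers independent uniform marks, and let $s[j]=1$ if the mark of $j$ is the largest within distance $2L-2$, and $s[j]=0$ otherwise. Then $s$ is stationary, $\E s[j]=1/(4L-3)$, and its ones are at least $2L-1$ apart.

Let $x\ne x'$ in $\mathcal X$ have the same first two autocorrelations. The fields $s\ast x$ and $s\ast x'$ are bounded by $B$ and $6L$-dependent. They have the same mean, because $x$ and $x'$ have the same sum. They also have the same covariance, because the covariance of $s\ast x$ is the convolution of the covariance of $s$ with $\ell\mapsto\sum_ix[i]x[i+\ell]$. Apply Theorem~\ref{thm:simulation}, and then Lemma~\ref{lem:gaussian} to both fields. For any experiment, the two outcome laws are at total variation distance at most $C(\sqrt{N/N_3}+N/N_3)$.

Next, delete the ones of $s$ outside $\{0,\ldots,N-2L+1\}$. This changes at most $3L$ entries of each field on $\Lambda$, so by~\eqref{eq:pointwise} it changes the probability of any event by at most $C/\rho$. By the law of large numbers, the density of the remaining sequence tends in probability to $L/(4L-3)>1/4\geq\gamma_0$. The sequence is thus admissible with probability tending to one.

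If $N/N_3\to0$, the total variation distance between the two outcome laws tends to zero. Hence, for every estimator, there are a signal in $\{x,x'\}$ and an admissible location sequence for which the error is at least $\|x-x'\|_2/2$ with probability at least $1/2-o(1)$. The same argument applies to the micrograph when $N/\rho^6\to0$. \qed

\end{document}
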